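# Empirical dynamics with fewer visits than random effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider longitudinal data whose trajectories are generated by a rational system of differential equations, with a common parameter $\theta$ and $d$ bounded random effects of unknown distribution. The model is assumed to be identifiable from complete trajectories. Each of $n$ subjects is measured with noise at $k$ random times that are independent of its trajectory. We show that $k>d/2$ visits suffice to estimate $\theta$ at the rate $n^{-1/2}$, up to a power of $\log n$, for almost every $\theta$ and an open dense set of random effects distributions. At every $\theta$, a polynomial rate holds for an open dense set of distributions. For $k\ge2$ the error law may be unknown, provided that it is centered and has all moments. In particular, two visits suffice in this sense for polynomial equations of third order. The threshold cannot be lowered. Whenever $k\le d/2$, we exhibit a model in the class for which, under Gaussian errors, no estimator attains a polynomial rate uniformly on any open set of parameters and distributions.

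## 1. Introduction

Longitudinal studies often follow many subjects and see each of them only a few times. The object of interest is frequently the mechanism that moves the trajectories. Müller and Yao (2010) showed that a differentiable Gaussian process $X$ with mean $\mu$ obeys an equation

$$X'(t)-\mu'(t)=\beta(t)\{X(t)-\mu(t)\}+Z(t),\qquad \beta(t)=\frac12\frac{d}{dt}\log\operatorname{var}X(t), \tag{1}$$

with a drift process $Z$, and that its components can be estimated from two noisy measurements per subject. They expected equations of higher order to be of little use for such data. Mechanistic models, however, are usually nonlinear and have unobserved components. The measured quantity is then non-Gaussian and satisfies an equation of higher order. We ask how many visits per subject are needed to estimate such an equation well.

Parameter estimation from one densely observed solution is treated by Ramsay et al. (2007) and Gugushvili and Klaassen (2012). For samples of curves, Verzelen, Tao and Müller (2012) estimate a nonlinear first order version of (1), and Shao and Yao (2025) propose a functional moment method for sparse and dense designs. Counts of the necessary measurements are classical for a single noise-free trajectory, where $2d+1$ generic measurements determine $d$ unknowns [Aeyels (1981), Takens (1981), Sontag (2002)].

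In panel data, $d$ individual effects of unknown distribution are removed by differencing, which in linear models uses more than $d$ periods [Chamberlain (1992)]. Bonhomme (2012) extended this idea to nonlinear models by projecting out the distribution of the effects. Dobronyi, Gu and Kim (2021) obtained such restrictions from the polynomial structure of logit models. With fewer periods than effects, variation of the design across subjects can identify moments or distributions of the coefficients of a linear model [Beran and Hall (1992), Zeng et al. (2016), Botosaru and Powell (2026)].

Our starting point is the formula for $\beta$ in (1). It recovers a coefficient of the equation from one-time moments, although a single measurement does not reveal the derivative of any trajectory. We show that identities of this kind exist for every identifiable rational system as soon as $k>d/2$, and that generically there are enough of them to estimate all parameters at a nearly parametric rate. For $k\le d/2$, almost every nonlinear polynomial system has no such identity, and in an explicit model every polynomial rate is impossible. We are not aware of an earlier result that locates this threshold for estimation.

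The data are

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,k, \tag{2}$$

where the $X_i$ are independent copies of a process $X$ on $\mathcal T=[0,1]$. The number $k$ stays fixed as $n\to\infty$.

Section 2 introduces the model and the moment identities. Upper and lower bounds for estimation follow in Section 3. Section 4 applies them to equations of higher order, and Section 5 discusses their scope. Preliminary formulas, estimation procedures, auxiliary results and proofs are in Appendices A.1–A.4.

## 2. Dynamics and moment identities

### 2.1. Rational dynamic models

Let $\Theta\subset\mathbb R^p$ and $K\subset\mathbb R^d$ be compact boxes with nonempty interior, where $p,d\ge1$. The trajectories are $X_i(t)=x(t;\theta,U_i)$, with

$$x(t;\theta,u)=H\{t,\theta,z(t)\},\qquad z'(t)=F\{t,\theta,z(t)\},\qquad z(0)=\iota(\theta,u). \tag{3}$$

The output $x$ is scalar, and the state $z$ may have any finite dimension. The random effects $U_i$ have an unknown law $\nu$ in the set $\mathcal P$ of all probability measures on $K$. We give $\mathcal P$ the weak topology.

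Random effects may be initial values or subject-specific coefficients, the latter being constant components of $z$. They may also be the scores of a drift process that is spanned by finitely many given polynomials. We assume the following.

**(A1)** The maps $F,H,\iota$ are rational. For all $(\theta,u)\in\Theta\times K$, the solution of (3) exists on $\mathcal T$ and no denominator vanishes along it.

**(A2)** For each $\theta$, the map $u\mapsto x(\cdot;\theta,u)$ is one-to-one on $K$. If $\theta'\ne\theta$, then for Lebesgue almost every $u\in K$ the trajectory $x(\cdot;\theta,u)$ is not of the form $x(\cdot;\theta',u')$ with $u'\in K$.

Condition (A2) concerns complete, noise-free trajectories. No identifiability or rank condition is imposed on the sparse data.

### 2.2. Moment identities

Write $[x]_a=x^{(a)}(0)/a!$. For $\mathbf a,\mathbf b\in\mathbb N_0^k$, put

$$m_{\mathbf a,\mathbf b}(x)=\prod_{j=1}^k[x^{b_j}]_{a_j}. \tag{4}$$

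The numbers $E\,m_{\mathbf a,\mathbf b}(X)$ are the Taylor coefficients at the origin of the moment functions

$$G_{\mathbf b}(t_1,\dots,t_k)=E\prod_{j=1}^k X(t_j)^{b_j},$$

which can be estimated by pooling subjects with $k$ visits. Let $|\mathbf a|=\sum_j a_j$. Collect the values of (4) at $x(\cdot;\theta,u)$, for $|\mathbf a|,|\mathbf b|\le L$, in a vector $m_L(\theta,u)$, and let $y_L(\theta,\nu)=\int m_L(\theta,u)\,d\nu(u)$.

Appendix A.1 gives an integer $\kappa$ and a polynomial $Q$ without zeros on $\Theta\times K$ such that

$$m_L(\theta,u)=M(\theta)e(\theta,u),\qquad e(\theta,u)=Q(\theta,u)^{-3L}\,(u^\lambda)_{|\lambda|\le3\kappa^2L}. \tag{5}$$

Here $M$ is a matrix of polynomials with $J=\binom{3\kappa^2L+d}{d}$ columns. Put $e(\theta,\nu)=\int e(\theta,u)\,d\nu(u)$. For polynomial systems $Q=1$, and $e(\theta,\nu)$ is a vector of ordinary moments of $\nu$.

Let $\Pi_\theta$ be the orthogonal projection onto the orthogonal complement of the column space of $M(\theta)$. Then

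$$\Pi_\theta\,y_L(\theta,\nu)=0\qquad\text{for all }\nu\in\mathcal P. \tag{6}$$

This is a projection in the spirit of Bonhomme (2012). The question is whether it retains any information about $\theta$.

**Theorem 1.** *Assume* (A1), (A2) *and $k>d/2$, and let $c\ge1$ be an integer. For every sufficiently large $L$ there is a closed Lebesgue null set $\Theta_0\subset\Theta$, outside which $\Pi_\theta$ is analytic, with the following property. For each $\theta\notin\Theta_0$ there is a closed semialgebraic cone $\mathcal Z_\theta\subset\mathbb R^J$ of codimension at least $c$ such that, whenever $e(\theta,\nu)\notin\mathcal Z_\theta$, the map*

$$\theta'\mapsto\Pi_{\theta'}\,y_L(\theta,\nu)$$

*has finitely many zeros in $\Theta$, and its Jacobian at the zero $\theta'=\theta$ has rank $p$.*

A sufficient condition on $L$ is (12) below. On the other side of the threshold, (6) is typically empty of content.

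**Theorem 2.** *Let $k\le d/2$ and $q\ge2$. Consider $z'=F(z)$, $z(0)=u\in\mathbb R^d$, with output $x=z_1$. For Lebesgue almost every polynomial vector field $F$ of degree at most $q$, a finite linear combination of the $m_{\mathbf a,\mathbf b}$ that vanishes for an open set of initial values $u$ vanishes at every power series $x$.*

### 2.3. Interpretation

Suppose that $k\le d$ and that the map from $u$ to the $k$ sampled values of a trajectory is a submersion. A small change of $\theta$ can then be offset by a change of $u$, even without noise. But the required change depends on the visit times, and the law of $U$ does not. This is the source of information.

Each visit contributes two indices to (4), one for the measured value and one for the time. The number of moments of order $L$ therefore grows like $L^{2k}$, while by (5) the unknown distribution accounts for only $O(L^d)$ dimensions. This count suggests that identities exist when $2k>d$. It does not show that they depend on $\theta$.

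For that we prove a lower bound. When $\theta$ moves along any curve, the moment vector and its derivatives span a space whose dimension is at least of order $L^{d+1}$. This is impossible unless the column space of $M(\theta)$ moves in many directions at once.

## 3. Asymptotic properties

For the sampling scheme we require the following.

**(A3)** The vectors $\mathbf T_i=(T_{i1},\dots,T_{ik})$ are i.i.d., with a density on $\mathcal T^k$ that is bounded away from zero. The errors are i.i.d., with mean zero and finite moments of all orders. Times, errors and random effects are mutually independent. If $k=1$, the error law is known.

The design density is unknown, and so is the error law when $k\ge2$. Both are held fixed in statements about uniformity.

Appendix A.2 constructs estimates $\hat y_\ell$ of $y_\ell(\theta,\nu)$, for $\ell\ge1$, by polynomial regression on the pooled data. For sequences of moment vectors, define the metric

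$$\rho(y,y')=\sum_{\ell\ge1}2^{-\ell}\min(1,|y_\ell-y'_\ell|).$$

Fix $c$ and $L$ satisfying (12), and put $\tau_n=n^{-1/2}(\log n)^{4k+4L+1}$. Let $(\hat\theta,\hat\nu)$ be a measurable minimizer, over the compact set $\Theta\times\mathcal P$, of the continuous criterion

$$\tau_n^{-1}|\hat y_L-y_L(\theta,\nu)|+\rho\{\hat y,y(\theta,\nu)\}. \tag{7}$$

The first term provides the rate, and the second rules out distant solutions.

**Theorem 3.** *Assume* (A1)–(A3) *and $k>d/2$.*

(a) *There is an open set $\mathcal G\subset\Theta\times\mathcal P$, whose section at every $\theta\notin\Theta_0$ is dense in $\mathcal P$, such that*

$$|\hat\theta-\theta|=O_p(\tau_n) \tag{8}$$

*uniformly on a neighborhood of each point of $\mathcal G$.*

(b) *Let $\theta\notin\Theta_0$, and let $\nu$ be any distribution with $e(\theta,\nu)\notin\mathcal Z_\theta$. Restrict the parameter in* (7) *to a sufficiently small fixed ball around $\theta$. Then* (8) *holds uniformly on a neighborhood of $(\theta,\nu)$.*

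(c) *For every $\theta\in\Theta$ there is an open dense set of $\nu\in\mathcal P$ for which the unrestricted estimator satisfies $|\hat\theta-\theta|=O_p(n^{-\eta})$, with some $\eta=\eta(\theta,\nu)>0$.*

To see that $k>d/2$ is needed, let $d\ge2k$ and consider the growth curves

$$x(t;\theta,u)=\theta+\sum_{i=1}^k\alpha_i(1+\beta_it)^{2k}+\sum_{j=2k+1}^{d}\zeta_jt^j. \tag{9}$$

The common baseline is $\theta\in[0,1]$. The $d$ random effects are $\alpha_i\in[1,2]$, $\beta_i\in[2i,2i+1]$ and $\zeta_j\in[0,1]$. For $k=1$ and $d=2$ these curves solve $2(X-\theta)X''=(X')^2$.

**Theorem 4.** *Let $k\le d/2$. Model* (9) *satisfies* (A1) *and* (A2). *Under* (A3) *with known standard normal errors, there is a constant $C$ such that, for every nonempty open set $\mathcal O\subset\Theta\times\mathcal P$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{(\theta,\nu)\in\mathcal O}P_{\theta,\nu}\bigl(|\tilde\theta-\theta|\ge n^{-C/\log\log n}\bigr)\ge\frac12,$$

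*where the infimum is over all estimators based on* (2).

Thus $\lfloor d/2\rfloor+1$ is the smallest number of visits for which Theorem 3(a) holds throughout the class. With one visit fewer, the best possible rate can be slower than every power of $n$.

## 4. Application to equations of higher order

### 4.1. Polynomial equations

Let $g_1,\dots,g_p$ be linearly independent polynomials, for instance all monomials up to a given degree. Consider

$$X^{(d)}(t)=\sum_{l=1}^p\theta_l\,g_l\{t,X(t),\dots,X^{(d-1)}(t)\}, \tag{10}$$

with random initial values $U=(X(0),\dots,X^{(d-1)}(0))\in K$. Assume that the solutions exist on $\mathcal T$ for all $(\theta,u)\in\Theta\times K$, so that (A1) holds.

Condition (A2) is then automatic. A trajectory determines its initial values. If the trajectories from a set of $u$ of positive measure also solve the equation for $\theta'$, then $\sum_l(\theta_l-\theta'_l)g_l$ vanishes along them. Since the flow is a local diffeomorphism, this polynomial vanishes on a subset of $\mathbb R^{d+1}$ of positive measure. Hence $\theta'=\theta$.

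Theorem 3 therefore applies with two visits for orders up to three, and with three visits for orders up to five, whatever the number of terms. Part (c) covers coefficient vectors with many zeros, as in equation discovery [Brunton, Proctor and Kutz (2016)]. For the distributions in that part, retaining the terms with $|\hat\theta_l|>1/\log n$ selects exactly the nonzero terms with probability tending to one.

### 4.2. An explicit identity

Consider $X'''=\theta(X'')^3$. Taking expectations directly would call for third moments at three distinct times. Instead, write $x_j=X^{(j)}$ and $w_a=(X^2)^{(a)}X^{(6-a)}$. The Leibniz rule gives

$$2w_0+6w_1-44w_3+33w_4-w_6=198x_2^3+36x_0(x_2x_4-3x_3^2).$$

Differentiating the equation shows that $x_2x_4=3x_3^2$. With $G(s,t)=E\{X(s)^2X(t)\}$, we obtain

$$198\,\mu'''(t)=\theta\,\bigl\{2G^{(0,6)}+6G^{(1,5)}-44G^{(3,3)}+33G^{(4,2)}-G^{(6,0)}\bigr\}(t,t).$$

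This is a third order, nonlinear analogue of the formula for $\beta$ in (1). It uses two visits, although each subject has three unknown initial values. It determines $\theta$ whenever $E\{X''(0)^3\}\ne0$.

## 5. Discussion

For rational systems, the difficulty of estimating high derivatives costs only logarithmic factors. What can change the rate is the number of visits relative to the number of random effects. The identities also give a diagnostic. By (6) and Lemma 1, the set $\{\theta:|\Pi_\theta\hat y_L|\le\tau_n\}$ contains the true parameter with probability tending to one, uniformly over all of $\Theta\times\mathcal P$. An empty set is evidence against the equation.

The results have limits. The global statement in Theorem 3(a) holds on an open dense set, which may omit a given distribution. The algebraic description of the exceptions applies to the local statement (b). The lower bound concerns the model (9), and for almost every polynomial system we prove only the absence of identities.

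The order $L$ supplied by the proof is large, and we make no claim about computation or about the best power of $\log n$. A drift process of infinite rank is not covered, nor are visit times that depend on the trajectory.

## Appendix

### A.1. Details for preliminary formulas

Write $F=F_0/q_1$, $H=H_0/q_1$ and $\iota=\iota_0/q_0$, with polynomials of total degree at most $\kappa\ge1$. Let $\mathcal L=\partial_t+F\cdot\nabla_z$. By the quotient rule and induction, $\mathcal L^aH=N_a/q_1^{2a+1}$ with $\deg N_a\le(2a+1)\kappa$. Substitute $t=0$ and $z=\iota$, and put $Q=q_0^\kappa\,q_1(0,\theta,\iota)$. Then $Q$ is a polynomial of degree at most $\kappa^2$, and

$$[x(\cdot;\theta,u)]_a=\frac{P_a(\theta,u)}{Q(\theta,u)^{2a+1}},\qquad\deg P_a\le(2a+1)\kappa^2 .$$

Each term of $m_{\mathbf a,\mathbf b}$ is a product of $|\mathbf b|$ such coefficients, with orders summing to $|\mathbf a|$. Since $2|\mathbf a|+|\mathbf b|\le3L$, the entries of $Q^{3L}m_L$ are polynomials of degree at most $3\kappa^2L$. This proves (5).

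By the Hilbert basis theorem, finitely many of the polynomials

$$P_a(\theta,u)Q(\theta',u')^{2a+1}-P_a(\theta',u')Q(\theta,u)^{2a+1}$$

generate an ideal containing all of them. Trajectories are analytic, so there is an integer $\omega\ge1$ such that

$$\text{two trajectories of the model coincide if their coefficients }[x]_0,\dots,[x]_\omega\text{ do.} \tag{11}$$

With $B=\lfloor L/\omega\rfloor$ and $r=p+c$, the condition on $L$ is

$$\binom{B+d+1}{d+1}>J+(B+1)r. \tag{12}$$

It holds for all large $L$, because the two sides are of orders $L^{d+1}$ and $L^d$.

We use the following facts on semialgebraic sets [Bochnak, Coste and Roy (1998), van den Dries (1998)].

- Projections and closures are semialgebraic and do not increase dimension. A semialgebraic subset of $\mathbb R^m$ is null if and only if it has empty interior, if and only if its dimension is less than $m$.
- Consider a semialgebraic family over a base of dimension $a$. If all fibers have dimension at most (at least) $b$, the total set has dimension at most (at least) $a+b$.
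- An infinite semialgebraic set contains an injective analytic arc. A semialgebraic family of nonempty sets over an open base has an analytic selection on some nonempty open subset.
- (Łojasiewicz inequality.) Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $f=0$ implies $g=0$. Then $|g|^N\le C|f|$ for some $N$ and $C$.

### A.2. Estimation procedures

Let $\sigma_j=E\varepsilon^j$ and $R_{\mathbf b}(\mathbf t)=E(\prod_jY_{ij}^{b_j}\mid\mathbf T_i=\mathbf t)$. By (A3),

$$R_{\mathbf b}=\sum_{\mathbf b'\le\mathbf b}\Bigl\{\prod_{j=1}^k\binom{b_j}{b'_j}\sigma_{b_j-b'_j}\Bigr\}G_{\mathbf b'}. \tag{13}$$

Given the $\sigma_j$, this triangular system determines the $G_{\mathbf b}$.

For $k\ge2$ the $\sigma_j$ are found from coinciding times, as is done for the error variance by Yao, Müller and Wang (2005). With $\mu_j=E\{X(0)^j\}$,

$$R_{(b-1,1,0,\dots)}(0)=\sum_{j=0}^{b-1}\binom{b-1}{j}\sigma_{b-1-j}\,\mu_{j+1},\qquad R_{(b,0,\dots)}(0)=\sum_{j=0}^{b}\binom bj\sigma_{b-j}\,\mu_j .$$

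Starting from $\mu_0=\sigma_0=1$, the first equation yields $\mu_b$ and the second then yields $\sigma_b$. Hence $y_\ell$ is a known polynomial function of the Taylor coefficients at $0$, up to order $\ell$, of the $R_{\mathbf b}$ with $|\mathbf b|\le\ell$.

Estimate $R_{\mathbf b}$ by least squares regression of $\prod_jY_{ij}^{b_j}$ on the polynomials in $\mathbf T_i$ of degree at most $D=\lceil\log^2n\rceil$ in each variable. Use the zero polynomial if the design matrix is singular. Substituting the fitted Taylor coefficients defines $\hat y_\ell$.

### A.3. Auxiliary results

**Lemma 1.** *Under* (A1) *and* (A3), *for each fixed $\ell$ and uniformly on $\Theta\times\mathcal P$,*

$$|\hat y_\ell-y_\ell(\theta,\nu)|=O_p\{n^{-1/2}(\log n)^{4k+4\ell}\}.$$

The next lemma is a quantitative form of the classical fact that secant varieties of curves have the expected dimension. Leading monomials are used in related ways by Sturmfels and Sullivant (2006) and Draisma (2008).

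**Lemma 2.** *Let $2\le h\le2k$, and let $\gamma_1,\dots,\gamma_h$ be power series whose truncations at order $\omega$ are linearly independent. Put $g_v=\sum_lv_l\gamma_l$. For every $b\ge0$, the polynomials $v\mapsto m_{\mathbf a,\mathbf b}(g_v)$ with $|\mathbf b|=b$ and $|\mathbf a|\le\omega b$ span all homogeneous polynomials of degree $b$ in $v$.*

**Lemma 3.** *Assume* (A1), (A2) *and $k>d/2$. Let $\theta(s)$ be an injective analytic arc in $\Theta$, defined on an open interval, and write $M(s)=M\{\theta(s)\}$. Then for some $s$,*

$$\operatorname{rank}\,[M(s),M'(s),\dots,M^{(B)}(s)]\ge\binom{B+d+1}{d+1}.$$

**Lemma 4.** *Assume in addition* (12).

(i) *There is a closed null set, containing the boundary of $\Theta$, outside which $\Pi_\theta$ is analytic and $\operatorname{rank}\{\Pi_\theta\,\partial_vM(\theta)\}>r$ for all directions $v\ne0$.*

(ii) *For every $\theta_*\in\Theta$, we have $\operatorname{rank}\{\Pi_{\theta_*}M(\theta)\}>r$ for all but finitely many $\theta\in\Theta$.*

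Call $\pi=(\theta,\nu)$ *determined* if $y(\pi')=y(\pi)$ implies $\pi'=\pi$ for $\pi'\in\Theta\times\mathcal P$.

**Lemma 5.** *Assume* (A1) *and* (A2). *Let $\theta\in\Theta$, and let $\mathcal Z\subset\mathbb R^J$ be a cone with empty interior. The distributions $\nu$ for which $(\theta,\nu)$ is determined and $e(\theta,\nu)\notin\mathcal Z$ are dense in $\mathcal P$.*

For the lower bound, define

$$\gamma(t)=\Bigl(\tbinom{2k}{j}^{1/2}t^j\Bigr)_{j=0}^{2k},\qquad\psi(\alpha,\beta)=\sum_{i=1}^k\alpha_i\gamma(\beta_i),$$

so that $\gamma(\beta_i)^T\gamma(t)=(1+\beta_it)^{2k}$. Let $K_0$ be the range of $(\alpha,\beta)$ in (9). Let $\mathcal H_b$ be the span of the polynomials $w\mapsto\{w^T\psi(\xi,\mathbf t)\}^b$ on $\mathbb R^{2k+1}$, over all $\xi,\mathbf t\in\mathbb R^k$. Extracting coefficients in $\xi$ shows that $\mathcal H_b$ contains every product $\prod_j\{w^T\gamma(t_j)\}^{b_j}$ with $|\mathbf b|=b$. Write $\|A\|_1$ for the sum of the absolute coefficients of a polynomial $A$.

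**Lemma 6.** *There is a constant $C$, depending only on $k$, such that for all $\ell\ge1$ and $A\in\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$,*

$$\|A\|_1\le C^\ell\,\|A\circ\psi\|_{L^2(K_0)}.$$

### A.4. Technical proofs

**Proof of Lemma 1.** By (A1) and compactness, the trajectories extend holomorphically to a common complex neighborhood of $\mathcal T$, with a common bound. By (13) and Bernstein's approximation theorem, there is a polynomial $P$ in the regression space such that $R_{\mathbf b}-P$ and its derivatives up to order $\ell$ are $O(e^{-c_0D})$ on $\mathcal T^k$, with $c_0>0$.

Let $\phi$ be the vector of orthonormal tensor Legendre polynomials spanning that space. Then $|\phi(\mathbf t)|\le(D+1)^k$. The eigenvalues of $\Gamma=E\{\phi(\mathbf T_i)\phi(\mathbf T_i)^T\}$ are bounded away from zero. Its empirical version satisfies $\|\hat\Gamma-\Gamma\|=O_p(D^{2k}n^{-1/2})=o_p(1)$. The coefficient vector of $\hat R_{\mathbf b}-P$ is therefore

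$$\hat\Gamma^{-1}\frac1n\sum_{i=1}^n\phi(\mathbf T_i)\Bigl\{\prod_jY_{ij}^{b_j}-P(\mathbf T_i)\Bigr\}=O_p\{D^k(n^{-1/2}+e^{-c_0D})\}.$$

Passing to the supremum norm costs a factor $(D+1)^k$. By the Markov brothers' inequality, each differentiation costs a factor $2D^2$. The Taylor coefficients are thus estimated with error $O_p(D^{2k+2\ell}n^{-1/2})$. All bounds are uniform in $(\theta,\nu)$, and a polynomial map is Lipschitz on bounded sets. ∎

**Proof of Lemma 2.** After a linear change of $v$, we may assume that $\gamma_l=t^{o_l}+{}$higher order terms, with $0\le o_1<\dots<o_h\le\omega$. Order the monomials $v^\lambda$ of a given degree as follows. A larger value of $\sum_io_i\lambda_i$ takes precedence. Ties are broken in favor of the smaller value of $\sum_io_i^2\lambda_i$, and then lexicographically. With this order, the leading monomial of a product is the product of the leading monomials.

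Suppose that $\lambda$ is supported on two adjacent indices $\{l,l+1\}$, and put $a=\sum_io_i\lambda_i$. We claim that $[g_v^{|\lambda|}]_a$ has leading monomial $v^\lambda$. Only monomials $v^{\lambda'}$ with $|\lambda'|=|\lambda|$ and $\sum_io_i\lambda'_i\le a$ occur in it. Those with equality have positive multinomial coefficients, and they satisfy

$$\sum_io_i^2\lambda'_i-\sum_io_i^2\lambda_i=\sum_i\lambda'_i(o_i-o_l)(o_i-o_{l+1})\ge0.$$

The right-hand side vanishes only if $\lambda'$ is supported on $\{l,l+1\}$, and then $\lambda'=\lambda$. This proves the claim.

Since $h\le2k$, every monomial of degree $b$ is a product of $k$ monomials of this kind, some possibly equal to $1$. It is therefore the leading monomial of some $m_{\mathbf a,\mathbf b}(g_v)$ with $|\mathbf b|=b$ and $|\mathbf a|\le\omega b$. The lemma follows by triangularity. ∎

**Proof of Lemma 3.** Let $\Psi(s,u)=([x(\cdot;\theta(s),u)]_a)_{a\le\omega}$, for $u$ in the interior of $K$. We first show that $\Psi$ has rank $d+1$ somewhere.

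Fix $s_1$. By (A2) and (11), $\Psi(s_1,\cdot)$ is injective, so by the constant rank theorem it has rank $d$ at some $u_1$. Near $(s_1,u_1)$, use $s$ and $d$ suitable components of $\Psi$ as coordinates. If the rank of $\Psi$ never exceeded $d$, the remaining components would not depend on $s$ in these coordinates. By (11), all trajectories $x(\cdot;\theta(s_1),u)$ with $u$ near $u_1$ would then also be trajectories for a nearby $\theta(s)\ne\theta(s_1)$. This contradicts (A2).

Let $(s_0,u_0)$ be a point of rank $d+1$, with trajectory $x_0$, and put $v=(s-s_0,u-u_0)$. Coefficient by coefficient, $x-x_0=g_v+O(|v|^2)$, where $g_v$ satisfies the hypothesis of Lemma 2 with $h=d+1\le2k$. Hence

$$m_{\mathbf a,\mathbf b}(x-x_0)=m_{\mathbf a,\mathbf b}(g_v)+O(|v|^{|\mathbf b|+1}).$$

By the binomial and Leibniz formulas, the left-hand side is a linear combination, with constant coefficients, of the $m_{\mathbf a',\mathbf b'}(x)$ with $\mathbf a'\le\mathbf a$ and $\mathbf b'\le\mathbf b$.

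Since $B\le\omega B\le L$, Lemma 2 shows that every nonzero homogeneous polynomial in $v$ of degree at most $B$ is the lowest order term of a linear combination of the entries of $m_L$. Proceeding degree by degree, such combinations realize every Taylor polynomial of degree $B$. Equivalently, the $\binom{B+d+1}{d+1}$ partial derivatives of $m_L$ of order at most $B$ at $v=0$ are linearly independent vectors. By (5), they lie in the column space of $[M,M',\dots,M^{(B)}](s_0)$. ∎

**Proof of Lemma 4.** An analytic matrix function $S(s)$ of rank at most $r$ can be written, on a subinterval, as $\Phi(s)N(s)$ with analytic factors, where $\Phi$ has $r$ columns. To see this, take for $\Phi$ a maximal independent set of columns near a point of maximal rank, padded with zeros.

(i) The interior points of $\Theta$ at which $M$ has maximal rank form an open set of full measure. There $\Pi_\theta$ and the pseudoinverse $M^+$ are analytic. Let $\mathcal E$ be the semialgebraic set of such points at which $\operatorname{rank}(\Pi_\theta\partial_vM)\le r$ for some unit vector $v$. It suffices to show that $\mathcal E$ has empty interior.

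Otherwise, select $v=v(\theta)$ analytically on an open subset of $\mathcal E$, and let $\theta(s)$ be a short integral curve of this vector field. On a subinterval,

$$M'=M(M^+M')+\Pi M'=M(M^+M')+\Phi N.$$

By induction, the columns of $M^{(j)}$ lie in the span of the columns of $M,\Phi,\dots,\Phi^{(j-1)}$. The rank in Lemma 3 is then at most $J+Br$ throughout the subinterval. This contradicts Lemma 3 and (12).

(ii) Otherwise the semialgebraic set of exceptions contains an injective analytic arc. On a subarc, $M(s)=(I-\Pi_{\theta_*})M(s)+\Phi(s)N(s)$. The first term and all its derivatives have columns in a fixed space of dimension at most $J$. The rank in Lemma 3 is then at most $J+(B+1)r$, which is again a contradiction. ∎

**Proof of Theorem 1.** Let $L$ satisfy (12). The semialgebraic set

$$\mathcal R=\bigl\{(\theta,\theta')\in\Theta^2:\operatorname{rank}\{\Pi_{\theta'}M(\theta)\}\le r\bigr\}$$

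has dimension at most $p$, by Lemma 4(ii). The points $\theta$ whose fiber in $\mathcal R$ is infinite thus form a set of dimension less than $p$. Let $\Theta_0$ be the union of its closure and the null set of Lemma 4(i).

For $\theta\notin\Theta_0$, let $\mathcal Z_\theta$ be the closure of the union of the following kernels:

- the kernels of $\Pi_\theta\partial_vM(\theta)$, over $|v|=1$;
- the kernels of $\Pi_{\theta'}M(\theta)$, over $\theta'$ with $(\theta,\theta')\notin\mathcal R$.

Each kernel has dimension less than $J-r$, and each family has at most $p$ parameters. So $\mathcal Z_\theta$ is a closed semialgebraic cone of codimension at least $r-p=c$.

Let $e=e(\theta,\nu)\notin\mathcal Z_\theta$. Every zero $\theta'$ of $\Pi_{\theta'}y_L=\Pi_{\theta'}M(\theta)e$ then lies in the finite fiber of $\mathcal R$. Differentiating $\Pi_\theta M(\theta)=0$ gives

$$(\partial_v\Pi_\theta)\,y_L(\theta,\nu)=-\Pi_\theta\,\partial_vM(\theta)\,e\ne0\qquad(v\ne0).$$

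Hence the Jacobian has rank $p$. ∎

**Proof of Theorem 2.** Regard the $m_{\mathbf a,\mathbf b}$ as polynomials in the indeterminates $w_j=[x]_j$. Let $\mathcal A_L$ be their span for $|\mathbf a|,|\mathbf b|\le L$. Evaluation at the solutions is a linear map from $\mathcal A_L$ to polynomials in $u$, and its matrix is polynomial in the coefficients of $F$. If this map is injective for one $F$, it is injective for almost every $F$. It thus suffices to find one $F$ that works for all $L$.

Take $z_i'=z_{k+i}z_i$ for $i\le k$, keep the other components constant, and observe $z_1+\dots+z_k$. A linear change of coordinates makes this output the first component. The trajectories are the functions $s\mapsto\sum_{i=1}^k\xi_ie^{t_is}$.

Suppose that $A\in\mathcal A_L$ vanishes at all of them. Following Fischer (1918), use the inner product for which the monomials are orthogonal, with $\|w^\lambda\|^2=\prod_j\lambda_j!/(j!)^{\lambda_j}$. Then $\langle A,\exp(\sum_jw_j\eta_j)\rangle$ is the value of $A$ at $w_j=\eta_j/j!$. Take $\eta_j=\sum_i\xi_it_i^j$, for which this value is zero. As formal power series,

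$$0=\Bigl\langle A,\exp\sum_{i=1}^k\xi_ix(t_i)\Bigr\rangle=\sum_{\mathbf a,\mathbf b}\langle A,m_{\mathbf a,\mathbf b}\rangle\frac{\xi^{\mathbf b}\,\mathbf t^{\mathbf a}}{\mathbf b!}.$$

So $A$ is orthogonal to $\mathcal A_L$, and $A=0$. ∎

**Proof of Lemma 5.** For $\theta'\ne\theta$, let $K_{\theta'}$ be the set of $u\in K$ for which $x(\cdot;\theta,u)$ is also a trajectory for $\theta'$. By (11) these sets form a semialgebraic family, and by (A2) each has dimension at most $d-1$. The union of the products $K_{\theta'}^{p+1}$ has dimension at most

$$p+(p+1)(d-1)<(p+1)d.$$

There are therefore $p+1$ points of $K$ that lie in no common $K_{\theta'}$. Choose also $J$ points at which the vectors $e(\theta,u)$ form a basis of $\mathbb R^J$.

Take any finitely supported distribution, add small positive masses at all the chosen points, and normalize. Before normalization, the vectors $e(\theta,\nu)$ obtained in this way fill an open set. The masses can thus be chosen arbitrarily small with $e(\theta,\nu)\notin\mathcal Z$. The resulting distributions are dense, and it remains to show that each $(\theta,\nu)$ is determined.

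Let $x_1,\dots,x_m$ be the distinct trajectories charged by $\nu$, and suppose that $y(\theta',\nu')=y(\theta,\nu)$. By analyticity, all moments of $X(t)$ agree under the two models at every $t\in\mathcal T$. Hence

$$\int_K\int_{\mathcal T}\prod_{i=1}^m\{x(t;\theta',u')-x_i(t)\}^2\,dt\,d\nu'(u')=0.$$

By analyticity again, $\nu'$-almost every trajectory equals one of the $x_i$. Comparing moments at a time where the $x_i(t)$ are distinct shows that each $x_i$ has the same probability under both models. Every $x_i$ is then a trajectory for $\theta'$, so $\theta'=\theta$. The first part of (A2) gives $\nu'=\nu$. ∎

**Proof of Theorem 3.** Write $\pi$ for the true pair and $\hat\pi=(\hat\theta,\hat\nu)$. By Lemma 1, the criterion (7) is $o_p(1)$ at $\pi$, and hence at $\hat\pi$. Uniformly in $\pi$, therefore,

$$|y_L(\hat\pi)-y_L(\pi)|=o_p(\tau_n),\qquad\rho\{y(\hat\pi),y(\pi)\}=o_p(1). \tag{14}$$

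This also holds for a minimization restricted to a compact set that contains $\pi$.

*Part* (b). Let $\pi_*=(\theta_*,\nu_*)$ satisfy $\theta_*\notin\Theta_0$ and $e(\pi_*)\notin\mathcal Z_{\theta_*}$. The Jacobian in Theorem 1 is injective at $\pi_*$ and continuous in its arguments. By the mean value inequality, there are a closed ball $\mathcal B$ around $\theta_*$ and a neighborhood $\mathcal N\subset\mathcal B\times\mathcal P$ of $\pi_*$ such that, for $\pi\in\mathcal N$ and $\pi'\in\mathcal B\times\mathcal P$,

$$|\theta'-\theta|\le C|(\Pi_{\theta'}-\Pi_\theta)y_L(\pi)|=C|\Pi_{\theta'}\{y_L(\pi)-y_L(\pi')\}|\le C|y_L(\pi)-y_L(\pi')|. \tag{15}$$

The equality uses (6). Now (14) gives (b).

*Localization.* Let $\pi_*$ be any determined pair and $\mathcal N$ any neighborhood of it. By compactness, there is $\delta>0$ such that $\rho\{y(\pi'),y(\pi_*)\}<2\delta$ implies $\pi'\in\mathcal N$. Put

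$$\mathcal N'=\bigl\{\pi:\rho\{y(\pi),y(\pi_*)\}<\delta\bigr\},$$

which is an open neighborhood of $\pi_*$ contained in $\mathcal N$. By (14),

$$\inf_{\pi\in\mathcal N'}P_\pi(\hat\pi\in\mathcal N)\to1. \tag{16}$$

*Part* (a). For $\theta_*\notin\Theta_0$, Lemma 5 with $\mathcal Z=\mathcal Z_{\theta_*}$ provides a dense set of $\nu_*$ at which both (15) and (16) apply. Then (8) holds uniformly on $\mathcal N'$. Let $\mathcal G$ be the union of these sets $\mathcal N'$.

*Part* (c). Fix any $\theta_*\in\Theta$. By Lemma 4(ii), there is a closed ball $\mathcal B$ around $\theta_*$, relative to $\Theta$, such that $\Pi_{\theta_*}M(\theta')$ has rank greater than $r$ for all $\theta'\in\mathcal B\setminus\{\theta_*\}$. Let $\mathcal Z$ be the closure of the union of the kernels of these matrices. It is a cone of dimension less than $p+J-r<J$.

Take $\nu_*$ from Lemma 5, and a closed ball $\mathcal D$ around $e(\theta_*,\nu_*)$ that misses $\mathcal Z$. On $\mathcal B\times\mathcal D$, the equation $\Pi_{\theta_*}M(\theta')e=0$ implies $\theta'=\theta_*$. The Łojasiewicz inequality gives

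$$|\theta'-\theta_*|^N\le C|\Pi_{\theta_*}M(\theta')e|\qquad\text{on }\mathcal B\times\mathcal D.$$

Let the true pair be $\pi=(\theta_*,\nu)$, with $\nu$ near $\nu_*$. By (16), $(\hat\theta,e(\hat\pi))\in\mathcal B\times\mathcal D$ with probability tending to one. On that event, (5), (6) and (14) yield

$$|\hat\theta-\theta_*|^N\le C|\Pi_{\theta_*}\{y_L(\hat\pi)-y_L(\pi)\}|=o_p(\tau_n).$$

Any $\eta<1/(2N)$ will do. The union of these neighborhoods of the $\nu_*$ is open and dense. ∎

**Proof of Lemma 6.** Constants $C$ depend only on $k$ and may change from line to line. We use a standard equivalence of norms. For polynomials of degree $O(\ell)$ in a fixed number of variables, the norm $\|\cdot\|_1$, the $L^2$ and supremum norms on a fixed box, and the supremum norm on a fixed complex polydisc agree up to factors $C^\ell$. This follows from Legendre expansions and Cauchy's estimates.

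Normalize $\|A\circ\psi\|_{L^2(K_0)}\le1$, and write $A=\sum_bA_b$ with $A_b\in\mathcal H_b$. The polynomial $A_b\circ\psi$ is the part of $A\circ\psi$ of degree $b$ in $\alpha$. It is therefore bounded by $C^\ell$ on any fixed compact subset of $\mathbb C^{2k}$. We show that $\|A_b\|_1\le C^\ell$.

*Step 1: the image of $\psi$.* Put $h_j=\binom{2k}{j}^{-1/2}w_j$ and $\Delta_k=\det(h_{i+j})_{0\le i,j\le k}$. At $w=\psi(\alpha,\beta)$ we have $h_j=\sum_i\alpha_i\beta_i^j$. The matrix then has rank at most $k$, so $\Delta_k\circ\psi=0$. As a polynomial in $h_k$, the determinant has degree $k+1$ and leading coefficient $\pm1$.

It is irreducible over $\mathbb C$, by induction from $\Delta_0=h_0$. Indeed, $\Delta_k$ is linear in $h_{2k}$ with coefficient $\Delta_{k-1}$, so a nontrivial factorization would have $\Delta_{k-1}$ as a factor. But at the point with $h_k=1$ and all other coordinates zero, $\Delta_{k-1}=0$ and $\Delta_k=\pm1$.

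The differential of $\psi$ has rank $2k$ when the $\alpha_i$ are nonzero and the $\beta_i$ are distinct. Hence $\psi(\mathbb C^{2k})$ covers the hypersurface $\{\Delta_k=0\}$, except for a subset of a variety of smaller dimension.

Let $h'$ denote the coordinates other than $h_k$. For almost every $h'\in\mathbb C^{2k}$, the hypersurface has $k+1$ distinct points above $h'$, all in the image of $\psi$. By Sard's theorem, almost every $h'$ is also a regular value of $h'\circ\psi$. Fix such a point. By the inverse function theorem, on a small closed polydisc around it the $k+1$ roots in $h_k$ stay separated, and the corresponding points are images under $\psi$ of a fixed compact set.

*Step 2: a small representative.* Divide by $\Delta_k$ in the variable $h_k$, to get $A_b=\Delta_kP+R$. Here $R$ is real, homogeneous of degree $b$, and of degree at most $k$ in $h_k$. Above the polydisc, $R=A_b$ at the $k+1$ roots, and these values are bounded by $C^\ell$. Lagrange interpolation in $h_k$ and the equivalence of norms give $\|R\|_1\le C^\ell$.

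*Step 3: orthogonality.* On real homogeneous polynomials of degree $b$, use the Fischer inner product with orthogonal monomials and $\|w^\lambda\|^2=\lambda!/b!$. For each such polynomial $S$ and each $z\in\mathbb R^{2k+1}$, the inner product of $S$ with $w\mapsto(w^Tz)^b$ equals $S(z)$.

Since $A_b-R$ vanishes on the image of $\psi$, it is orthogonal to $\mathcal H_b$, and in particular to $A_b$. Thus $\|A_b\|\le\|R\|$. As $(2k+1)^{-b}\le\lambda!/b!\le1$, this norm agrees with $\|\cdot\|_1$ up to a factor $C^\ell$. Summing over $b\le\ell$ completes the proof. ∎

**Proof of Theorem 4.** Condition (A1) holds with $z'=0$ and $z(0)=u$. For (A2), note that a trajectory determines the $\zeta_j$. Its remaining part is $w^T\gamma(t)$ with $w=\theta\gamma(0)+\psi(\alpha,\beta)$. Two such representations involve at most $2k+1$ distinct arguments of $\gamma$, and the corresponding vectors are linearly independent. Since the $\alpha_i$ are positive and the $\beta_i$ lie in disjoint intervals away from zero, a single trajectory determines $(\theta,u)$.

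The bound is obtained by matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2020). First let $d=2k$. The set $\mathcal O$ contains a pair $(\theta,\nu)$ for which $\theta<1$ and $\nu$ has a density bounded away from zero on $K_0$. Let $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$ and $0<\delta\le1$. By Lemma 6,

$$A\circ\psi\ \longmapsto\ \int\bigl[A\{\psi(u)-\delta\gamma(0)\}-A\{\psi(u)\}\bigr]\,d\nu(u),\qquad A\in\mathcal H,$$

is a well defined linear functional on a subspace of $L^2(K_0)$, with norm at most $\delta C^\ell$.

Its Riesz representer $g$ in that subspace is a polynomial of degree at most $(2k+1)\ell$. Hence $\sup_{K_0}|g|\le\delta C_1^\ell$, where $C_1\ge1$ depends only on $k$. Taking $A=1$ shows that $\int g\,du=0$. Choose

$$\ell=\lceil3\log n/\log\log n\rceil,\qquad\delta=(2C_1)^{-\ell},\qquad d\nu_n=d\nu+g\,du.$$

For large $n$, the measure $\nu_n$ is a probability distribution and $(\theta+\delta,\nu_n)\in\mathcal O$. By construction,

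$$\int A\{\psi(u)\}\,d\nu_n(u)=\int A\{\psi(u)-\delta\gamma(0)\}\,d\nu(u),\qquad A\in\mathcal H.$$

So for every $\mathbf t\in\mathcal T^k$, the vector $(X(t_j)-\theta-\delta)_{j\le k}$ has the same moments up to total degree $\ell$ under $(\theta,\nu)$ and under $(\theta+\delta,\nu_n)$. Its entries are bounded by a constant $C_2$.

Expand the two conditional densities of the shifted observations in Hermite polynomials, relative to the standard normal density on $\mathbb R^k$. By the Cauchy–Schwarz inequality, their $L^1$ distance is at most

$$\Bigl\{\sum_{|\mathbf b|>\ell}\frac{4C_2^{2|\mathbf b|}}{\mathbf b!}\Bigr\}^{1/2}=2\Bigl\{\sum_{b>\ell}\frac{(kC_2^2)^b}{b!}\Bigr\}^{1/2}=n^{-3/2+o(1)},$$

uniformly in $\mathbf t$. The total variation distance between the laws of the two samples is therefore at most $n^{-1/2+o(1)}$. It follows that every estimator errs by at least $\delta/2$ with probability at least $1/2-o(1)$ under one of the two pairs. For a suitable $C$ and all large $n$, we have $\delta/2\ge n^{-C/\log\log n}$.

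Now let $d>2k$. Then $\mathcal O$ contains a pair with $\theta<1$ in which $\nu$ is a finite mixture of distributions, each with $\zeta$ fixed and with a density for $(\alpha,\beta)$ that is bounded away from zero. Apply the construction to each component, with the same $\delta$. Adding a fixed polynomial to the trajectories under both hypotheses leaves the distance unchanged, and mixing does not increase it. The same bound follows. ∎

## References

Aeyels, D. (1981). Generic observability of differentiable systems. *SIAM J. Control Optim.* **19** 595–603.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20** 1970–1984.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80** 1337–1385.

Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

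Brunton, S. L., Proctor, J. L. and Kutz, J. N. (2016). Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *Proc. Natl. Acad. Sci. USA* **113** 3932–3937.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60** 567–596.

Dobronyi, C., Gu, J. and Kim, K. (2021). Identification of dynamic panel logit models with fixed effects. Preprint.

Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* **212** 349–363.

Fischer, E. (1918). Über die Differentiationsprozesse der Algebra. *J. Reine Angew. Math.* **148** 1–78.

Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. *Bernoulli* **18** 1061–1098.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

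Müller, H.-G. and Yao, F. (2010). Empirical dynamics for longitudinal data. *Ann. Statist.* **38** 3458–3486.

Ramsay, J. O., Hooker, G., Campbell, D. and Cao, J. (2007). Parameter estimation for differential equations: a generalized smoothing approach. *J. R. Stat. Soc. Ser. B* **69** 741–796.

Shao, L. and Yao, F. (2025). Ordinary differential equation models for a collection of discretized functions. *J. R. Stat. Soc. Ser. B*.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* **12** 553–583.

Sturmfels, B. and Sullivant, S. (2006). Combinatorial secant varieties. *Pure Appl. Math. Q.* **2** 867–891.

Takens, F. (1981). Detecting strange attractors in turbulence. *Lecture Notes in Math.* **898** 366–381. Springer.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge Univ. Press.

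Verzelen, N., Tao, W. and Müller, H.-G. (2012). Inferring stochastic dynamics from functional data. *Biometrika* **99** 533–550.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100** 577–590.

Zeng, S., Waldherr, S., Ebenbauer, C. and Allgöwer, F. (2016). Ensemble observability of linear systems. *IEEE Trans. Automat. Control* **61** 1452–1465.
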